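# A Short Proof of the Tight Error Bounds for Feature Omission

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this work, a short and self-contained proof is given for the tight bounds of Schlüter, Beck and Ney, which relate the *Bayes* accuracy lost by omitting a feature to the *Gini* difference. The proof covers any finite number $C\ge 2$ of classes and arbitrary observation spaces. Once classes are coded as unit vectors, both non-trivial segments of the lower bound follow from one inequality, and one family of distributions attains the upper bound and all three segments of the lower bound. The same argument gives the bounds for feature selection and context reduction. For context reduction alone, tightness is not claimed.

## 1 Introduction

An additional feature can change the class posterior without changing any decision. It is therefore natural to ask how much change in the posterior forces a gain in accuracy, and how large this gain can be. In [8], Schlüter, Beck and Ney answer both questions by tight bounds in terms of the *Gini* difference, announced earlier in [1]. In particular, a normalized *Gini* difference above $1/4$ guarantees a smaller *Bayes* error. Related bounds, in terms of nearest neighbor risk [2], Bayesian distance [3], entropy [4], or total variation [6], concern a single *Bayes* error rather than a difference of two.

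The proof in [8, Sec. 5] appears to be the only one published. It uses four lemmas and treats the upper bound and the three segments of the lower bound separately. The longest part is the third segment, which is stated for discrete observations and obtained by repeatedly redistributing probability mass, one observation at a time. Tightness takes four constructions, one of which is joined from $C-1$ families of matrices.

The proof presented here rests on two simplifications. First, the accuracy of the prior-only classifier is kept as a parameter. The estimate behind the second segment then also yields the third, because no accuracy exceeds one. Thus no redistribution is needed, and neither is discreteness. Second, the equality cases are combined into one family, which covers the second segment in one piece.

The tools are not new. Coding classes by the vertices of a regular simplex is standard, cf. [5], where it also leads to a square-root bound on the excess error. For a single distribution, Lemma 1 below restates the two estimates behind the nearest neighbor bound [2], [3]. For a difference of distributions, it is Samuelson's inequality [7]. These estimates also occur in [8], and the derivations of the upper bound and the first two segments are condensed forms of those given there. No cited result is assumed.

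Sec. 2 fixes the notation and states the bounds, and Sec. 3 contains their complete proof, including tightness. Secs. 4 and 5 are supplements on the number of observations needed for tightness and on the extensions treated in [8]. Sec. 6 concludes.

## 2 Feature Omission: Definitions

Let a class $c\in\{1,\dots,C\}$, $C\ge2$, and an observation $x$ from any measurable space have the joint distribution $pr$. With $E$ denoting expectation over the observation, the accuracy difference and the *Gini* difference are

$$
\Delta A=E\max_c pr(c|x)-\max_c pr(c),\qquad
\Delta G=E\sum_c\big[pr(c|x)-pr(c)\big]^2 .
$$

Their normalized versions are

$$
a=\frac{\Delta A}{\kappa},\qquad g=\frac{\Delta G}{\kappa},\qquad\text{with }\ \kappa=\frac{C-1}{C}.
$$

The main result of [8, Theorems 1–4] states that

$$
f(g)\le a\le\sqrt g,\qquad
f(g)=\begin{cases}
0 & \text{for } 0\le g\le \frac14,\\[2pt]
g-\frac14 & \text{for } \frac14\le g\le\frac34,\\[2pt]
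1-\sqrt{1-g} & \text{for } \frac34\le g\le1,
\end{cases}
\tag{1}
$$

and that both bounds are attained for every $C\ge2$ and every $g\in[0,1]$.

## 3 Feature Omission: Error Bounds and Proofs

Class distributions are regarded as vectors in Euclidean space $\mathbb R^C$. Let $e_c$ be the point mass at $c$ and $u$ the uniform distribution. Since $\|e_c-u\|^2=\kappa$, the vectors $v_c=(e_c-u)/\sqrt\kappa$ have length one. Their sum is zero. For a distribution $p$ and a vector $w$, define

$$
\bar p=\sum_c p(c)\,v_c=\frac{p-u}{\sqrt\kappa},\qquad h(w)=\max_c\,\langle v_c,w\rangle .
$$

The vector $\bar p$ is called the *code* of $p$. As a maximum of linear functions, $h$ is convex and subadditive. From $\langle e_c-u,\,p-u\rangle=p(c)-1/C$ it follows that

$$
h(\bar p)=\frac{\max_c p(c)-1/C}{\kappa}\in[0,1].
\tag{2}
$$

Let the random vector $M$ be the code of the posterior $pr(\cdot|x)$. Its mean $m=EM$ is the code of the prior, so

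$$
a=E\,h(M)-h(m),\qquad g=E\|M-m\|^2=E\|M\|^2-\|m\|^2 .
\tag{3}
$$

**Lemma 1.** *For every vector $w$ and every distribution $p$:*

$$
h(w)\le\|w\|\qquad\text{and}\qquad\|\bar p\|^2\le h(\bar p).
$$

*Proof:* The first claim is the *Cauchy-Schwarz* inequality for the unit vectors $v_c$. For the second, $\|\bar p\|^2=\sum_c p(c)\langle v_c,\bar p\rangle$ is an average of numbers whose maximum is $h(\bar p)$. □

### 3.1 Upper Bound

**Theorem 1.** *Every joint distribution satisfies $a\le\sqrt g$.*

*Proof:* Subadditivity of $h$, Lemma 1, and *Jensen*'s inequality give, in this order,

$$
a\le E\,h(M-m)\le E\|M-m\|\le\sqrt g. \qquad\square
$$

### 3.2 Lower Bound

**Theorem 2.** *Every joint distribution satisfies $0\le g\le1$ and $a\ge f(g)$.*

*Proof:* Let $t=h(m)\ge0$. Then

$$
\begin{aligned}
0\le g&=E\|M\|^2-\|m\|^2\\
&\le E\,h(M)-t^2 &&\text{(using Lemma 1 on each term).}
\end{aligned}
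\tag{4}
$$

The term $E\,h(M)$ equals $a+t$ by Eq. (3), and it is at most $1$ by Eq. (2). Inserting each of these into Ineq. (4) gives

$$
a\ge g-t(1-t)\qquad\text{and}\qquad t^2\le1-g .
\tag{5}
$$

In particular, $g\le1$.

*First segment:* $a\ge0$ by Eq. (3), since $h$ is convex.

*Second segment:* $a\ge g-\frac14$ by Ineq. (5), since $t(1-t)\le\frac14$.

*Third segment:* If $g\ge\frac34$, then $t\le\sqrt{1-g}\le\frac12$. Since $t(1-t)$ increases on $[0,\frac12]$, Ineq. (5) gives

$$
a\ge g-\sqrt{1-g}+(1-g)=1-\sqrt{1-g}. \qquad\square
$$

### 3.3 Tightness

**Theorem 3.** *For every $C\ge2$ and $g\in[0,1]$, each of the values $a=\sqrt g$ and $a=f(g)$ is attained by a joint distribution. For the upper bound, $C$ observations suffice. For the three segments of the lower bound, $2$, $C+1$, and $C$ observations suffice, respectively.*

*Proof:* Choose $t,r,s\in[0,1]$ with $t+r\le1$, and let

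$$
M=\begin{cases}
v_1&\text{with probability } t,\\
s\,v_c&\text{with probability } r/C,\ \text{ for each } c=1,\dots,C,\\
0&\text{with probability } 1-t-r,
\end{cases}
$$

where the probabilities of coinciding values are added. Each value has the form $\lambda v_c$ with $\lambda\in[0,1]$, which is the code of the distribution $\lambda e_c+(1-\lambda)u$. A joint distribution is therefore obtained by taking one observation for each value of $M$, with this distribution as its posterior.

Since the $v_c$ sum to zero, $m=tv_1$. Also, $h(\lambda v_c)=\|\lambda v_c\|=\lambda$. Hence Eq. (3) gives

$$
a=rs,\qquad g=rs^2+t(1-t).
$$

The following choices trace out the four curves of Eq. (1) completely:

| Curve | Parameters | $a$ | $g$ | Values of $M$ |
|---|---|---|---|---|
| upper bound | $t=0,\ r=1,\ 0\le s\le1$ | $s$ | $s^2$ | $sv_1,\dots,sv_C$ |
| first segment | $s=1,\ r=0,\ \frac12\le t\le1$ | $0$ | $t(1-t)$ | $0,\,v_1$ |
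| second segment | $s=1,\ t=\frac12,\ 0\le r\le\frac12$ | $r$ | $r+\frac14$ | $0,\,v_1,\dots,v_C$ |
| third segment | $s=1,\ r=1-t,\ 0\le t\le\frac12$ | $1-t$ | $1-t^2$ | $v_1,\dots,v_C$ |

The last column gives the stated numbers of observations. □

This completes the proof of the main result. Examples with a continuous observation follow by replacing the finitely many observations with disjoint cells on which the posterior is constant. The rows for the upper bound and the first and third segments recover the examples of [8]. The row for the second segment replaces the piecewise construction in [8, Eq. (6)].

## 4 Number of Observations Required for Tightness

In [8], the numbers of observations in Theorem 3 are shown to be sufficient, while their necessity is supported by simulations. The equality conditions of Ineq. (4) provide a proof.

**Theorem 4.** *For every $C\ge2$, none of the four curves is attained in its entirety with fewer observations than stated in Theorem 3.*

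*Proof:* Observations of probability zero are discarded. A single observation gives $g=0$, so the first segment needs two. The upper bound and the third segment both contain a point with $a=1$. By Eqs. (2) and (3), this forces a uniform prior and zero *Bayes* error, which needs $C$ observations.

On the second segment, choose a point with $\frac12-\frac1{2(C-1)}<a<\frac12$. The relation $g=a+\frac14$ forces $t=\frac12$ and equality in both estimates of Ineq. (4). This has two consequences:

- From $h(m)=\|m\|=\frac12$ it follows that $m=v_c/2$ for some $c$. Thus every class has prior probability at least $\frac1{2C}$.
- From $\|M\|^2=h(M)$ it follows that each posterior is supported on its maximizing classes.

The *Bayes* error is $\kappa\,(1-E\,h(M))=\kappa(\frac12-a)$, which lies strictly between $0$ and $\frac1{2C}$. As it is smaller than every prior probability, every *Bayes* decision rule outputs every class. As it is positive, some posterior is not a point mass, and so has two maximizing classes.

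With at most $C$ observations, a *Bayes* rule would therefore be a bijection between observations and classes. Changing its decision at the tie would give a *Bayes* rule that misses a class, a contradiction. □

## 5 Extension to Feature Selection and Context Reduction

Now let a further random variable $z$ be available to both classifiers, and define

$$
\Delta A=E\max_c pr(c|x,z)-E\max_c pr(c|z),\qquad
\Delta G=E\sum_c\big[pr(c|x,z)-pr(c|z)\big]^2 .
$$

**Theorem 5.** *For every joint distribution of $(c,x,z)$, the normalized differences satisfy Eq. (1). Over all such distributions, both bounds are tight.*

*Proof:* Let $M$ be the code of $pr(\cdot|x,z)$. Then $m=E[M|z]$ is the code of $pr(\cdot|z)$. Since $E\langle M,m\rangle=E\|m\|^2$,

$$
a=E\,h(M)-E\,h(m),\qquad g=E\|M-m\|^2=E\|M\|^2-E\|m\|^2 .
$$

The proof of Theorem 1 applies unchanged, and $a\ge0$ by the conditional form of *Jensen*'s inequality. With $t=E\,h(m)$, Lemma 1 and Eq. (2) give $E\|m\|^2\ge E[h(m)^2]\ge t^2$. Hence $g\le E\,h(M)-t^2$, and the rest of the proof of Theorem 2 applies. For tightness, use Theorem 3 with $z$ independent of $(c,x)$. □

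The remaining bounds of [8] are special cases.

*Feature selection:* Take $z$ to be the selected features and $x$ the discarded ones.

*Context reduction:* Consider class strings $c_1^N$ with any prior and the observation model $pr(x_1^N|c_1^N)=\prod_n pr(x_n|c_n)$. Replacing the prior by its unigram marginal at position $i$ gives the *Bayes* classifier for $c_i$ based on $x_i$ alone. The bounds follow with $c=c_i$, $z=x_i$, and $x=(x_n)_{n\ne i}$. As this model restricts the joint distribution, tightness does not follow.

*Combined context and feature reduction:* Apply Theorems 1 and 2 with $c=c_i$ and $x=x_1^N$. Here the bounds are tight, since the pairs $(c_n,x_n)$ may be independent copies of an example from Theorem 3.

## 6 Conclusions & Outlook

The tight bounds for feature omission were derived from the two elementary estimates of Lemma 1 and one family of distributions. Apart from $a\ge0$, the lower bound is the single inequality $a\ge g-t(1-t)$, where the normalized prior-only accuracy $t$ satisfies $t^2\le1-g$. The threshold $1/4$ is the maximum of $t(1-t)$, and the third segment begins where its maximizer $t=\frac12$ ceases to be admissible. The question raised in [8], whether sharper bounds hold for context reduction alone, is not addressed here.
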